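# Tight Bounds for Greedy Maximization of Submodular Functions with Curvature Above One

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedrich, Göbel, Neumann, Quinzan and Rothenberger (AAAI 2019) proposed that the guarantee $\frac1\alpha(1-e^{-\alpha})$ of Greedy extends to non-monotone submodular functions, whose curvature $\alpha$ exceeds $1$. We determine how much of this extension holds, for non-negative functions and for the total curvature used in their applications.

Without further assumptions it fails for every $\alpha>1$. We compute the exact worst-case ratio under a cardinality constraint $d$. For fixed $\alpha$ it is $(1+o(1))\sqrt{2/((\alpha-1)d)}$.

For quadratic submodular functions and $1<\alpha<2$, the worst-case ratio over all cardinality constraints is exactly $\min\{\frac1\alpha(1-e^{-\alpha}),\,2-\alpha\}$. The proposed guarantee therefore holds for these functions up to $\alpha^*\approx1.4777$, and no further.

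For sums of submodular functions of at most $r$ elements each, Greedy has a constant ratio if and only if $\alpha<r/(r-1)$. Its worst-case ratio over all partition matroids is then exactly $(1-\mu)/(2-\mu)$, where $\mu=(r-1)(\alpha-1)$.

## 1 Introduction

Many selection problems have diminishing returns: an element is worth less once other elements have been chosen. In cut problems, and in summarization with a redundancy penalty (Lin and Bilmes 2010), an element can even lower the value of the solution. Such objectives are nevertheless often optimized by Greedy, which adds the best available element and never removes one.

Formally, $f\colon2^V\to\mathbb R$ is *submodular* if the gain $f(S\cup\{v\})-f(S)$ does not increase as $S\subseteq V\setminus\{v\}$ grows. It is *monotone* if no gain is negative. A *partition matroid constraint* splits $V$ into blocks and allows $d_i$ elements from the $i$-th block. We write $d=\sum_i d_i$ and $\bar d=\min_i d_i$. A cardinality constraint is the case of one block.

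For monotone submodular functions, Greedy is a $1/2$-approximation under a matroid constraint (Fisher, Nemhauser and Wolsey 1978). Conforti and Cornuéjols (1984) refined this using the *total curvature* $\alpha\le1$. They obtained $1/(1+\alpha)$ for matroids and $\frac1\alpha(1-e^{-\alpha})$ for cardinality constraints.

Friedrich et al. (2019) allow $\alpha>1$, so as to cover non-monotone functions. Their Theorem 1 and Proposition 2 together assert that Greedy has ratio at least

$$\frac1\alpha\left(1-e^{-\alpha\bar d/d}\right)\tag{1}$$

on submodular functions of total curvature $\alpha$.

Later work takes two other routes. One keeps the algorithm and changes the parameter. If $f(U)\ge m f(S)$ whenever $S\subseteq U$, then Greedy has ratio at least $m(1-1/e)$ under a cardinality constraint and $m/2$ under a matroid constraint (Mualem and Feldman 2022, who note that the first bound also appears in Iyer's thesis).

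The other route lets the algorithm delete harmful elements. For symmetric functions under a cardinality constraint, this gives $\frac12(1-e^{-2})$ (Feldman 2017; Wan et al. 2024). Chen and Kuhnle (2026) extend the result to $\frac1\alpha(1-e^{-\alpha})$, where $\alpha\ge1$ bounds a set version of the curvature.

In this article we give tight bounds for unmodified Greedy when $\alpha>1$. For general submodular functions we find the exact ratio for every cardinality constraint. It tends to zero as $d$ grows, so (1) is false (Theorem 1). For quadratic functions with $\alpha<2$, and more generally for set curvature $\alpha<2$, the bound (1) is valid precisely when it is at most $2-\alpha$ (Theorem 2). For functions built from terms on $r$ elements, we find the curvature at which a constant ratio is lost, and the exact ratio over partition matroids below that point (Theorem 3).

We apply these results to the graph-cut objective used in summarization, where they replace the earlier guarantees for Greedy by exact values, and to the maximum cut problem.

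## 2 Preliminary Definitions and Algorithms

### Problem description.

**Problem 1.** Let $f\colon2^V\to\mathbb R_{\ge0}$ be submodular with $f(\emptyset)=0$. Let $B_1,\dots,B_k$ partition $V$, and let $d_1,\dots,d_k$ be positive integers. Maximize $f(S)$ subject to $|S\cap B_i|\le d_i$ for all $i$.

All objective functions below are as in Problem 1. We may add dummy elements, on which $f$ does not depend, to any block.

### Algorithms.

Greedy starts with $S=\emptyset$. As long as some feasible addition has positive gain, it makes a feasible addition of largest gain. It returns the same value as the version of Friedrich et al., which fills the remaining capacity at zero gain using dummy elements.

The *worst-case ratio* on a class of instances is the infimum of the returned value divided by the optimum. Two of our examples break ties adversarially. In both, small positive weights on the elements that Greedy should choose, decreasing in the order of choice, remove all ties. Hence no result depends on the tie-breaking rule.

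### Notation.

Let $\rho_v(S)=f(S\cup\{v\})-f(S)$, and let $O$ be an optimal solution. Greedy makes $T$ steps. In step $t$ it adds $\omega_t$, gains $\rho_t$, and reaches $S_t$. We set $S_0=\emptyset$, and $\rho_t=0$, $S_t=S_T$ for $t>T$. Submodularity gives $\rho_1\ge\rho_2\ge\cdots$.

Throughout, $\alpha>1$, $\beta=\alpha-1$, and $x_+=\max\{x,0\}$.

## 3 Curvature

**Definition 1 (Curvature).** The function $f$ has *curvature at most $\alpha$* if
$$\rho_v(V\setminus\{v\})\ge(1-\alpha)f(\{v\})\qquad\text{for all }v\in V.$$

This is the total curvature of Conforti and Cornuéjols. It is also the quantity in Proposition 2 of Friedrich et al., which they apply to cut functions.

Their Definition 1 is different. Setting $\Omega=\emptyset$ in it gives $\alpha\,\rho_\omega(S\setminus\{\omega\})\ge0$, so for $\alpha>0$ only monotone functions satisfy it. Our counterexamples concern the combination of their Theorem 1 and Proposition 2. They do not affect the monotone case.

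We consider two kinds of additional structure.

**Definition 2 (Arity).** For $r\ge2$, the function $f$ has *arity at most $r$* if it is a sum of submodular functions, each depending on at most $r$ elements. No sign or curvature condition is placed on the summands. Functions of arity at most $2$ are called *quadratic*.

**Definition 3 (Set curvature; Chen and Kuhnle 2026).** The function $f$ has *set curvature at most $\alpha$* if $f(X\cup Y)-f(X)\ge(1-\alpha)f(Y)$ for all disjoint $X,Y\subseteq V$.

Chen and Kuhnle assume positive singleton values and impose this condition only when $f(Y)>0$. For $\alpha<2$ the restriction makes no difference, since induction on the size then shows that every non-empty set has positive value.

Both kinds of structure enter our analysis through one inequality:

$$f(S\cup U)\ \ge\ f(U)-(c-1)f(S)-\theta f(S\cap U)\qquad\text{for all }S,U\subseteq V.\tag{2}$$

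**Proposition 1.** *Let $f$ have arity at most $r$ and curvature at most $\alpha$, and suppose that $\mu=(r-1)\beta\le1$. Then (2) holds with $c=\alpha/(\alpha-\mu)$ and $\theta=\mu\beta/(\alpha-\mu)$.*

Taking $r=2$ and disjoint $S,U$ shows that a quadratic function of curvature at most $\alpha\le2$ has set curvature at most $\alpha$. Chen and Kuhnle proved this for graph-cut summarization objectives.

**Proposition 2.** *If $f$ has set curvature at most $\alpha$, then (2) holds with $c=\alpha$ and $\theta=\beta^2$.*

## 4 Approximation Guarantees

We begin with functions for which only the curvature is bounded. For $d\ge2$, let $q=1-1/d$ and define

$$\Gamma_t(y)=1-q^{t-1}+y\left(q^{t-1}-\beta\,(t-d+dq^t)\right),\qquad \Phi(\alpha,d)=\min_{y\ge1/d}\ \max_{t\in\{1,\dots,d\}}\Gamma_t(y).$$

**Theorem 1.** *Consider the functions of curvature at most $\alpha$, where $\alpha>1$.*

1. *Greedy is a $1/\bigl(1+\alpha+\sqrt{\beta d/2}\bigr)$-approximation algorithm for Problem 1.*
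2. *Under a cardinality constraint $d\ge2$, its worst-case ratio is exactly $\Phi(\alpha,d)$.*
3. *If $\alpha\le d/(d-1)$, then $\Phi(\alpha,d)=1-\alpha(1-1/d)^d$. If $d\ge2\beta$, then $\Phi(\alpha,d)\le\sqrt{2/(\beta d)}$.*

Thus $\Phi(\alpha,d)\sim\sqrt{2/(\beta d)}$ for fixed $\alpha$, and no guarantee depending only on $\alpha$ is possible. The next theorem shows that bounded set curvature restores (1), up to a sharp cutoff.

**Theorem 2.** *Let $1<\alpha<2$. Let $f$ have set curvature at most $\alpha$, as does every quadratic function of curvature at most $\alpha$. Then Greedy has ratio at least*
$$\min\left\{\frac1\alpha\left(1-e^{-\alpha\bar d/d}\right),\ 2-\alpha\right\}$$
*for Problem 1. Moreover, on quadratic functions of curvature at most $\alpha$:*

1. *for every attainable value of $\bar d/d$, the worst-case ratio is at most $2-\alpha$;*
2. *over all cardinality constraints, the worst-case ratio is exactly $\min\{\frac1\alpha(1-e^{-\alpha}),\,2-\alpha\}$.*

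The last two terms are equal at the root $\alpha^*\approx1.4777$ of
$$(\alpha-1)^2=e^{-\alpha}.$$
Consequently, the deletion step of Chen and Kuhnle is needed for the guarantee $\frac1\alpha(1-e^{-\alpha})$ exactly when the bound $\alpha$ on the set curvature exceeds $\alpha^*$.

Friedrich et al. state that Greedy beats $1/2$ up to curvature $1.59362$, and beats $1/e$ up to curvature $2.49375$. For quadratic functions under cardinality constraints, the correct thresholds are $3/2$ and $2-1/e$.

The main step in the proof is that the last term of (2) costs nothing as long as $\theta\le e^{-c\bar d/d}$. We show this by averaging the greedy inequalities over all gain thresholds $x$, with weight $x^{-2}$.

**Theorem 3.** *Consider the functions of arity at most $r$ and curvature at most $\alpha$, where $\alpha>1$. Let $\mu=(r-1)(\alpha-1)$.*

1. *If $\mu<1$, the worst-case ratio of Greedy over all partition matroids is exactly $(1-\mu)/(2-\mu)$.*
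2. *If $\mu<1$, the worst-case ratio over all cardinality constraints lies between $\min\{\frac1c(1-e^{-c}),\,1-\mu\}$ and $1-\mu$, where $c=\alpha/(\alpha-\mu)$.*
3. *If $\mu\ge1$, the worst-case ratio is $0$, even over cardinality constraints.*

For fixed $r$, we have $c\to r$ as $\mu\to1$. The bounds in part 2 therefore coincide for all $\alpha$ in an interval just below the threshold $r/(r-1)$.

## 5 Applications

### Summarization with a redundancy penalty.

Given symmetric similarities $s_{uv}\ge0$ and $1/2<\lambda<1$, consider
$$f(S)=\sum_{u\in V}\sum_{v\in S}s_{uv}-\lambda\sum_{u\in S}\sum_{v\in S}s_{uv}.$$
These objectives are exactly the quadratic functions of curvature at most $2\lambda$.

Indeed, a quadratic function has the form $\sum_{v\in S}a_v-\sum_{\{u,v\}\subseteq S}w_{uv}$, with $w_{uv}\ge0$ for distinct $u,v$. Its curvature is at most $2\lambda$ if and only if $\sum_{u\ne v}w_{uv}\le2\lambda a_v$ for all $v$. Under the invertible substitution
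$$w_{uv}=2\lambda s_{uv},\qquad a_v=(1-\lambda)s_{vv}+\sum_{u\ne v}s_{uv},$$
this condition becomes $s_{vv}\ge0$.

Mualem and Feldman show that their parameter $m$ is at least $2-2\lambda$ for this objective. Theorems 2 and 3 improve the resulting guarantees for Greedy to exact values.

| Constraint | Earlier guarantee | Exact worst-case ratio |
|---|---|---|
| Cardinality | $(2-2\lambda)(1-1/e)$ | $\min\{(1-e^{-2\lambda})/(2\lambda),\ 2-2\lambda\}$ |
| Partition matroid | $1-\lambda$ | $(2-2\lambda)/(3-2\lambda)$ |

For instance, at $\lambda=0.7$ the cardinality guarantee rises from $0.379$ to $0.538$.

### Finding the maximum cut of a graph.

Suppose that only a set $V$ of the nodes of a weighted directed graph may be selected. If each node of $V$ has incoming weight at most $\beta<1$ times its outgoing weight, then the cut function is quadratic with curvature at most $1+\beta$. Theorems 2 and 3 then give constant ratios.

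Undirected graphs have $\alpha=2$ and lie exactly on the threshold of Theorem 3. Here the ratio $\frac12(1-e^{-2})$ stated by Friedrich et al. fails, even on weighted trees.

To see this, take a rooted tree with levels $V_0,\dots,V_L$, in which all nodes of a level have the same number of children. Let the edges between $V_i$ and $V_{i+1}$ share total weight $1+i\varepsilon$ equally. The root has gain $1$. For $0<i<L$, a node of $V_i$ has gain $\varepsilon/|V_i|$ when all earlier levels, and no later nodes, are selected.

If the levels grow fast enough, these gains exceed the weighted degree of every deeper node. Greedy with $d=|V|$ then selects the levels in order and stops before the leaves. Its cut has weight $1+(L-1)\varepsilon$, while the maximum cut has weight at least $L$.

## 6 Conclusion

A fixed bound $\alpha>1$ on the curvature does not by itself give Greedy a constant ratio. For functions of arity at most $r$, it does so precisely when $\alpha<r/(r-1)$. For quadratic functions under a cardinality constraint, the classical guarantee remains valid and tight up to $\alpha^*\approx1.4777$, and is replaced by $2-\alpha$ between $\alpha^*$ and $2$.

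We have not determined the exact ratio under cardinality constraints for $r\ge3$ in the range where the bounds of Theorem 3(2) differ.

## Appendix (Missing Proofs)

### Proof of Proposition 1

Fix $S,U$, and put $P=S\cap U$ and $Q=S\setminus U$. For a set function $h$ with $h(\emptyset)=0$, define

$$\begin{aligned}
\sigma_h(v)&=h(V)-h(V\setminus\{v\})+\beta h(\{v\}),\\
A(h)&=(\alpha-\mu)\bigl(h(S\cup U)-h(U)\bigr)+\mu h(S)+\mu\beta h(P),\\
D(h)&=\sum_{v\in Q}\sigma_h(v)+\mu\sum_{v\in P}\sigma_h(v).
\end{aligned}$$

The claim is that $A(f)\ge0$. The curvature bound gives $D(f)\ge0$. Since $A$ and $D$ are linear, it suffices to prove $A(h)\ge D(h)$ for each summand $h$ of $f$, normalized so that $h(\emptyset)=0$. Let $h$ depend only on a set $E$ with $|E|\le r$.

The functionals $A$ and $D$ agree on modular functions. In both, the weight of an element has coefficient $\alpha$ on $Q$, coefficient $\mu\alpha$ on $P$, and coefficient $0$ elsewhere. As in Cunningham (1983), we may therefore subtract a modular function supported on $E$ so that $h(V)=h(V\setminus\{v\})$ for all $v$.

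By submodularity, $h$ is now monotone, so all three terms of $A(h)$ are non-negative. Also, $\sigma_h(v)=\beta h(\{v\})$. This vanishes outside $E$ and is at most $\beta h(S)$ for $v\in S$. Recall that $\mu\le1$.

*(Case 1: $|S\cap E|\le r-1$.)* Then $D(h)\le(r-1)\beta h(S)=\mu h(S)\le A(h)$.

*(Case 2: $P\cap E\ne\emptyset$.)* One element of $P\cap E$ contributes at most $\mu\beta h(P)$ to $D(h)$. The other elements of $E$ contribute at most $(r-1)\beta h(S)=\mu h(S)$. Hence $D(h)\le A(h)$.

*(Case 3: neither holds.)* Then $E\subseteq Q$, so $h(U)=h(P)=0$ and $h(S\cup U)=h(S)$. Hence
$$D(h)\le r\beta h(S)=(\mu+\beta)h(S)\le\alpha h(S)=A(h).\qquad\blacksquare$$

### Proof of Proposition 2

Two applications of Definition 3 give
$$f(S\cup U)\ge f(U)-\beta f(S\setminus U),\qquad f(S\setminus U)\le f(S)+\beta f(S\cap U).$$
Substitute the second inequality into the first. $\blacksquare$

### Proof of Theorem 1

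We use the exchange argument of Fisher, Nemhauser and Wolsey in the following form.

**Lemma 1.** *For all $t\ge0$, we have $f(S_t\cup O)\le2f(S_t)+d\rho_{t+1}$. For $t<\bar d$, we have $f(S_t\cup O)\le f(S_t)+d\rho_{t+1}$.*

*Proof.* By submodularity, $f(S_t\cup O)-f(S_t)\le\sum_{o\in O\setminus S_t}\rho_o(S_t)$. If the block of $o$ is not full in $S_t$, then $\rho_o(S_t)\le\rho_{t+1}$. For $t<\bar d$, no block is full.

In a full block $B_i$, match the elements of $(O\setminus S_t)\cap B_i$ to distinct elements of $S_t\cap B_i$. If $o$ is matched to $\omega_s$, then $o$ was a feasible addition in step $s$. Hence $\rho_o(S_t)\le\rho_o(S_{s-1})\le\rho_s$. These terms sum to at most $f(S_t)$. $\square$

Normalize $f(O)=1$, and put $y=\rho_1$ and $G=f(S_T)$. Every singleton has value at most $y$. Hence $y\ge1/d$, and every marginal value is at least $-\beta y$. It follows that

$$f(S_t\cup O)\ge1-\beta ty.\tag{3}$$

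**Part 1.** Lemma 1 and (3) give $d\rho_{t+1}\ge(1-2G-\beta ty)_+$. Summing over $t\ge1$ yields
$$d(G-y)\ge\int_1^\infty(1-2G-\beta ty)_+\,dt=\frac{(1-2G-\beta y)_+^2}{2\beta y}.$$
Since $y\le G$ and $y(G-y)\le G^2/4$, we obtain $1-(1+\alpha)G\le G\sqrt{\beta d/2}$, as required.

**Part 2.** Direct substitution shows that
$$\Gamma_1(y)=y,\qquad \Gamma_{t+1}(y)=q\,\Gamma_t(y)+(1-\beta ty)/d.\tag{4}$$
Under a cardinality constraint, Lemma 1 and (3) give $f(S_{t+1})\ge qf(S_t)+(1-\beta ty)/d$ for $t<d$. By induction, $G\ge f(S_t)\ge\Gamma_t(y)$ for $1\le t\le d$. Thus $G\ge\Phi(\alpha,d)$.

We now construct a matching example. By (4), $\Gamma_t(1/d)\le1$ for all $t$, while $\Gamma_1(y)=y$. So the minimum defining $\Phi$ is attained in $[1/d,1]$. Fix any $y$ in this interval, and put
$$R_t=1-\Gamma_t(y)-\beta ty.$$
Then $\Gamma_{t+1}(y)-\Gamma_t(y)=R_t/d$. Let $\tau$ be the first $t\ge1$ with $R_t\le0$ or $t=d$. Put $g_1=y$ and $g_{t+1}=R_t/d$ for $1\le t<\tau$. Then $g_1\ge\dots\ge g_\tau>0$.

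Starting at $0$, lay out consecutive disjoint intervals $C_1,N_1,\dots,C_\tau,N_\tau$ with $|C_t|=g_t$ and $|N_t|=\beta y$. The interval $N_t$ ends at $1-R_t$. Only $N_\tau$ can extend beyond $1$, and we truncate it there.

The ground set consists of elements $x_1,\dots,x_\tau$ and a set $W$ of $d$ further elements. The element $x_t$ *covers* $C_t$ together with a subinterval of $C_1$ of length $y-g_t$. Define $f(S)=\int_0^1\phi_p(S)\,dp$, where

$$\phi_p(S)=\begin{cases}1&\text{if some }x_t\in S\text{ covers }p,\\ 0&\text{if }p\in N_t\text{ for some }x_t\in S,\\ |S\cap W|/d&\text{otherwise.}\end{cases}$$

For $p\in N_t$, the function $\phi_p$ is the average over $w\in W$ of the directed cut functions $\mathbf 1[w\in S,\ x_t\notin S]$. For any other $p$, it is the average of the coverage functions $\mathbf 1[S\text{ contains }w\text{ or an element covering }p]$. So $f$ is non-negative and submodular, and $f(\emptyset)=0$.

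Elements of $W$ have non-negative marginal values. Each $x_t$ has singleton value $y$ and marginal values at least $-\beta y$. So the curvature is at most $\alpha$.

Since $y\ge1/d$, Greedy may start with $x_1$. After it has chosen $x_1,\dots,x_t$, each remaining $x_j$ has gain $g_j$, and each element of $W$ has gain $(R_t)_+/d$. Greedy may therefore choose $x_1,\dots,x_\tau$ and stop, with value $\Gamma_\tau(y)$. Since $f(W)=1$, the minimizing $y$ gives ratio at most $\Phi(\alpha,d)$.

**Part 3.** Suppose that $\beta(d-1)\le1$. The slope of $\Gamma_d$ is $q^{d-1}(1-\beta(d-1))\ge0$, so
$$\Phi(\alpha,d)\ge\Gamma_d(1/d)=1-\alpha q^d.$$
For $t<d$, Bernoulli's inequality gives $q^t\ge1/d\ge\beta/\alpha$. Hence $\Gamma_{t+1}(1/d)-\Gamma_t(1/d)=(\alpha q^t-\beta)/d\ge0$, and the choice $y=1/d$ gives equality.

Now suppose that $d\ge2\beta$. If $2\beta d<1$, the claim follows from $\Phi\le1$. Otherwise $y=1/\sqrt{2\beta d}$ lies in $[1/d,1]$. For this $y$, Greedy's value in the example is at most
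$$y+\frac1d\sum_{t\ge1}(1-\beta ty)_+\le y+\frac1{2\beta yd}=\sqrt{\frac2{\beta d}}.$$
By part 2, this bounds $\Phi(\alpha,d)$. $\blacksquare$

### Proof of Theorem 2

We first derive a guarantee from inequality (2).

**Lemma 2.** *If $f$ satisfies (2) with $c\ge1$ and $0\le\theta<1$, then*
$$f(S_T)\ge\frac{1-\max\{\theta,\ e^{-c\bar d/d}\}}{c}\,f(O).$$

*Proof.* Since $f\ge0$, increasing $\theta$ preserves (2). We may thus assume that $\theta\ge e^{-c\bar d/d}$.

Order $O$ so that the elements chosen by Greedy come first, in the order in which they are chosen. Let $z_o$ be the gain of adding $o$ to its predecessors in $O$. Submodularity and optimality give $z_o\ge f(O)-f(O\setminus\{o\})\ge0$. Since $S_t\cap O$ is an initial segment of $O$,
$$f(S_t\cap O)=f(O)-\sum_{o\in O\setminus S_t}z_o.$$

Let $t<\bar d$, and add the elements of $O\setminus S_t$ to $S_t$ in order. When $o$ is added, the current set contains both $S_t$ and all predecessors of $o$. Also, $o$ is a feasible addition to $S_t$. Its gain is therefore at most $\min\{z_o,\rho_{t+1}\}$. Applying (2) to $S_t$ and $O$ gives

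$$(1-\theta)f(O)\le c f(S_t)+\sum_{o\in O\setminus S_t}\bigl(\min\{z_o,\rho_{t+1}\}-\theta z_o\bigr).\tag{5}$$

If $T<\bar d$, take $t=T$. The sum is then non-positive, and the lemma follows.

Otherwise, scale $f$ so that $\rho_{\bar d}=1$. For $x\ge1$, let $t(x)$ be the number of steps with gain greater than $x$. Then $t(x)<\bar d$ and $\rho_{t(x)+1}\le x$. Apply (5) with $t=t(x)$, replace $\rho_{t+1}$ by $x$, and integrate against the probability density $x^{-2}$ on $[1,\infty)$.

For the first term on the right,
$$\int_1^\infty f(S_{t(x)})\,\frac{dx}{x^2}=\sum_{s=1}^{\bar d}\rho_s\left(1-\frac1{\rho_s}\right)=f(S_{\bar d})-\bar d.$$

For $o\in O$, put $y_o=\rho_s$ if $o=\omega_s$ with $s\le\bar d$, and $y_o=1$ otherwise. Then $o\notin S_{t(x)}$ exactly when $x\ge y_o$. Writing $u=z_o/y_o$, the contribution of $o$ is

$$\int_{y_o}^\infty\bigl(\min\{z_o,x\}-\theta z_o\bigr)\frac{dx}{x^2}=\begin{cases}(1-\theta)u&\text{if }u\le1,\\ 1+\ln u-\theta u&\text{if }u\ge1.\end{cases}$$

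This function of $u$ is maximized at $u=1/\theta$, where it equals $\ln(1/\theta)\le c\bar d/d$. Since $|O|\le d$,
$$(1-\theta)f(O)\le c\bigl(f(S_{\bar d})-\bar d\bigr)+c\bar d\le cf(S_T).\qquad\square$$

Proposition 2 and Lemma 2 give the guarantee in Theorem 2, because $(1-\beta^2)/\alpha=2-\alpha$. For the upper bounds we use the following construction, which we state for every arity.

**Lemma 3.** *Let $r\ge2$ and $L\ge1$ be integers, let $\varepsilon>0$, and put $\mu=(r-1)\beta$. There is a function $f$ of arity at most $r$ and curvature at most $\alpha$ such that:*

- *there is a unique element $v_0$ of largest singleton value, and this value is $1$;*
- *without constraints, every run of Greedy returns the value $1+L\varepsilon$;*
- *some set $U$ with $v_0\notin U$ has $f(U)\ge\sum_{i=0}^{L-1}\mu^i$.*

*Proof.* We build a directed hypertree with levels $V_0=\{v_0\},V_1,\dots,V_L$. For $i<L$, each element of $V_i$ is the *head* of $K_i$ hyperarcs, where $K_i$ is chosen below. Each hyperarc has $r-1$ new elements as its *tails*, and these tails form $V_{i+1}$.

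Write $n_i=|V_i|$. The hyperarcs with head in $V_i$ have equal weights $w_e$, summing to $\alpha\mu^i$. Put $b_0=1$ and $b_i=\varepsilon/n_i$ for $i\ge1$, and define

$$f(S)=\sum_{i=0}^L b_i\,|S\cap V_i|+\sum_e w_e\,\mathbf 1[S\text{ contains a tail of }e\text{ but not its head}].$$

Each indicator equals $\min\{1,|S\cap e|\}-\mathbf 1[\text{the head of }e\text{ is in }S]$. So $f$ is non-negative and submodular, with arity at most $r$.

*Curvature.* The root has singleton value $1$ and marginal values at least $1-\alpha$. For $v\in V_i$ with $i\ge1$,
$$f(\{v\})=\frac{\varepsilon+(r-1)\alpha\mu^{i-1}}{n_i}.$$
Its marginal values are at least $-\alpha\mu^i/n_i\ge-\beta f(\{v\})$.

*The run of Greedy.* Choose $K_0,K_1,\dots$ in turn, so large that $f(\{v\})<b_i$ for $v\in V_{i+1}$. Then $b_{i+1}<b_i$, so every element below level $i$ has singleton value less than $b_i$.

Suppose that $S$ consists of all levels before $V_i$ and a proper subset of $V_i$. Each remaining element of $V_i$ has gain exactly $b_i>0$, and each deeper element has smaller gain. By induction, Greedy selects all levels in order. It returns $f(V)=1+L\varepsilon$.

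*The set $U$.* Leave $v_0$ out of $U$ and proceed downwards. If the head of a hyperarc is outside $U$, put exactly one of its tails in $U$. Otherwise put none of its tails in $U$.

Let $\pi_i$ be the fraction of $V_i$ outside $U$. Then $\pi_0=1$ and $\pi_{i+1}=1-\pi_i/(r-1)$, so
$$\mu^{i+1}\pi_{i+1}+\beta\mu^i\pi_i=\mu^{i+1}.$$
Every hyperarc whose head is outside $U$ contributes to $f(U)$. Hence
$$f(U)\ge(1+\beta)\sum_{i=0}^{L-1}\mu^i\pi_i\ge\pi_0+\sum_{i=0}^{L-2}\bigl(\mu^{i+1}\pi_{i+1}+\beta\mu^i\pi_i\bigr)=\sum_{i=0}^{L-1}\mu^i.\qquad\square$$

**Part 1.** Apply Lemma 3 with $r=2$, so that $\mu=\beta$. Given any capacities, multiply them all by an integer large enough that $d_1\ge|V|$. This preserves $\bar d/d$. Place $V$ in the first block and use dummy elements elsewhere. Letting $\varepsilon\to0$ and then $L\to\infty$ bounds the worst-case ratio by $1-\beta=2-\alpha$.

**Part 2.** It remains to match the term $\frac1\alpha(1-e^{-\alpha})$. The standard example does this (Conforti and Cornuéjols 1984; see also Bian et al. 2017 and Wan et al. 2024). Let $d\ge2$ and $p=1-\alpha/d$. Take elements $x_1,\dots,x_d$ and a set $W$ of $d$ further elements, and put
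$$f(S)=|S\cap W|+\left(1-\frac{\alpha|S\cap W|}{d}\right)\sum_{x_t\in S}p^{t-1}.$$
This function is submodular and quadratic. Elements of $W$ have marginal values at least $p^d>0$, which also shows that $f\ge0$. The element $x_t$ has singleton value $p^{t-1}$ and marginal values at least $(1-\alpha)p^{t-1}$. So the curvature is at most $\alpha$.

After $x_1,\dots,x_t$ are chosen, the largest gain is $p^t$, and $x_{t+1}$ attains it. Greedy may thus return the value $d(1-p^d)/\alpha$, whereas $f(W)=d$. Let $d\to\infty$. $\blacksquare$

### Proof of Theorem 3

For $\mu<1$, let $c$ and $\theta$ be as in Proposition 1. Then $(1-\theta)/c=1-\mu$, and in particular $\theta<1$.

**Part 1.** Put $H=f(S_T)+f(O)-f(S_T\cup O)$. Submodularity gives $H\ge f(S_T\cap O)$. Inequality (2) therefore gives $H\le cf(S_T)+\theta H$, that is, $H\le f(S_T)/(1-\mu)$. By Lemma 1 with $t=T$,
$$f(O)=H+f(S_T\cup O)-f(S_T)\le\left(\frac1{1-\mu}+1\right)f(S_T).$$
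This proves the guarantee.

For tightness, take the function of Lemma 3 with $\varepsilon<1$, and add an element $v'$ whose marginal value is always $1-\varepsilon$. Let $\{v_0,v'\}$ be a block of capacity $1$. Let all other elements form a block whose capacity equals its size.

Greedy chooses $v_0$ and then proceeds as in Lemma 3, returning $1+L\varepsilon$. The feasible set $U\cup\{v'\}$ has value at least $1-\varepsilon+\sum_{i<L}\mu^i$. Letting $\varepsilon\to0$ and then $L\to\infty$ bounds the worst-case ratio by $(1-\mu)/(2-\mu)$.

**Parts 2 and 3.** The lower bound in part 2 is Lemma 2 with $\bar d=d$. For the upper bounds, use Lemma 3 with the cardinality constraint $d=|V|$. The ratio is at most $(1+L\varepsilon)/\sum_{i<L}\mu^i$. The infimum of this expression over $\varepsilon$ and $L$ is $1-\mu$ if $\mu<1$, and $0$ if $\mu\ge1$. $\blacksquare$
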